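\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\scrC}{\mathcal{C}}
\newcommand{\scrH}{\mathcal{H}}

\begin{document}
\title{Bounding the VC-Dimension of Joint Clustering and Classification:
A Support Vector Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Alternating Clustering and Classification (ACC) method of Brisimi et
al.\ sends a sample with $D$ features to one of $L$ clusters and labels it
with that cluster's linear classifier. Its out-of-sample guarantee rests on
the VC-dimension bound $(L+1)L(D+1)\log(e(L+1)L/2)$. We give a
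self-contained proof of this bound from one linear dependence and one
weighted count. It uses neither the Sauer--Shelah lemma nor a bound on the
cells of an arrangement. It also yields the bound
$\frac32L(D+1)\log_2(8L-4)$, whose order cannot be improved in general for
decision rules of this form.
\end{abstract}

\section{Introduction}\label{sec:intro}

Patients reach a hospital for different reasons, and a single linear
classifier may describe them poorly. One remedy, which keeps predictions
easy to explain, is to learn groups of patients together with a linear
classifier for each group. Brisimi, Xu, Wang, Dai, Adams and
Paschalidis~\cite{brisimi} developed such a method, {\em Alternating
Clustering and Classification (ACC)}, and applied it to heart disease and
diabetes.

Because the groups and the classifiers are fitted to the same data, one must
ask whether accuracy in training carries over to new patients. The main
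theoretical result of~\cite{brisimi}, Theorem~4.4, answers this question.
With $L$ clusters and $D$ features, the ACC decision rules have
Vapnik--Chervonenkis (VC) dimension at most
\begin{equation}\label{eq:vacc}
V_{ACC}=(L+1)L(D+1)\log\left(e\frac{(L+1)L}{2}\right).
\end{equation}
The proof there delegates the counting to a general lemma on Boolean
combinations of classifiers. Our aim is a short proof from first principles.

\subsection{Contributions and Organization}

The key observation is that prescribing both the cluster and the label of a
sample is a {\em convex} constraint on the $p=L(D+1)$ parameters. As in a
hard-margin Support Vector Machine (SVM), the shortest parameter vector
meeting such constraints is determined by at most $p$ samples. A labeling
can therefore be recovered by guessing the clusters and labels of $p$
samples, and weighing these guesses bounds the number of labelings. The
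resulting inequality is linear in the number of samples once logarithms are
taken, so the VC-dimension bound can be read off from it.

Section~\ref{sec:related} compares this argument with earlier ones and
credits its ingredients. Section~\ref{sec:acc} sets up the constraints and
states the results, and Section~\ref{sec:concl} concludes.
Appendices~\ref{app:A}--\ref{app:C} prove the bound~(\ref{eq:vacc}).
Appendix~\ref{app:D} derives out-of-sample guarantees from the same count.

\textbf{Notation:} A prime denotes transposition, $\|\cdot\|$ is the
Euclidean norm, and $\bx_{\scrC}$ is the restriction of $\bx$ to the
coordinates in $\scrC$. The {\em shortest vector} of a nonempty closed
convex set is its unique point of minimum norm. We write $\log$ for the
natural logarithm; reading~(\ref{eq:vacc}) in base $2$ only weakens it.

\section{Related Work}\label{sec:related}

The proof in~\cite{brisimi} expresses an ACC rule through $k=(L+1)L/2$
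linear threshold functions and applies Lemma~2 of Sontag~\cite{sontag}.
Composition bounds of this kind go back at least to Blumer et
al.~\cite{blumer}; see also~\cite{vw}. In full, that route computes the
VC-dimension of halfspaces, turns it into a count by the Sauer--Shelah
lemma, estimates the resulting binomial sum, multiplies $k$ such estimates,
and solves the transcendental inequality $2^n\le(en/(D+1))^{k(D+1)}$ for
$n$. Our argument keeps a single Radon-type dependence, comparable to the
first of these steps, and replaces the others with one weighted count.

A second route, that of Goldberg and Jerrum~\cite{gj}, counts sign patterns
in parameter space. Anthony~\cite{anthony} recently used it to determine the
order of the VC-dimension of nearest-prototype rules. It would also give the
order $LD\log L$ for ACC, but it needs a bound on the cells of an
arrangement and ends with the same kind of inequality. Goujon, Etemadi and
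Unser~\cite{goujon} obtain, from a deeper result in discrete geometry, the
sharp bound $\sum_{j\le p}\binom nj(K-1)^j$ on the number of
full-dimensional cells cut out by $n$ partitions of $\mathbb{R}^p$ into $K$
convex sets. Proposition~\ref{prop:count} is an elementary, less precise
counterpart with $K=2L$ that also accounts for ties.

The ideas we combine are known. Describing a labeling by a few samples is
the sample compression of Littlestone and Warmuth; see~\cite{fw}. The
closest precedent is the minimum-norm compression scheme of Daniely and
Shalev-Shwartz~\cite{ds} for multiclass linear predictors.
Lemma~\ref{lem:support} is the classical bound on the support constraints of
a convex program (e.g.,~\cite{cc}), and its proof is Radon's argument for
Helly's theorem. The weighted count is in the spirit of the random sampling
technique of Clarkson and Shor~\cite{cs}. Our contribution is to apply these
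ideas to cluster--label pairs, which gives a direct proof
of~(\ref{eq:vacc}), constants included.

\section{Alternating Clustering and Classification (ACC)}\label{sec:acc}

\subsection{A hard-margin formulation}

Fix integers $L,D\ge1$ and a set $\scrC\subseteq\{1,\dots,D\}$ of clustering
features. ACC training outputs a vector
\[
\btheta=(\bbeta^1,\beta_0^1,\dots,\bbeta^L,\beta_0^L)\in\mathbb{R}^p,
\qquad p=L(D+1).
\]
A sample $\bx\in\mathbb{R}^D$ is sent to the cluster $l$ that maximizes
$\bx_{\scrC}'\bbeta^l_{\scrC}$, and its label $y\in\{-1,1\}$ is the sign of
$\bx'\bbeta^l+\beta_0^l$~\cite[Algorithm~3]{brisimi}. We call $(l,y)$ the
{\em outcome} of $\bx$ under $\btheta$. There are $2L$ possible outcomes.
Ties go to the smallest index, and the sign of zero is $1$. Any other fixed
priority order or sign convention only changes which inequalities are
strict.

Let $\scrH$ be the family of rules $\bx\mapsto y$ as $\btheta$ ranges over
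all of $\mathbb{R}^p$. It contains every rule that training can produce,
whatever the penalties and sparsity constraints. Let $\Pi(n)$ be the largest
number of labelings that $\scrH$ produces on $n$ samples. The VC-dimension
of $\scrH$ is the supremum of those $n$ with $\Pi(n)=2^n$.

The statement that $\bx$ has outcome $(l,y)$ is a system of homogeneous
linear inequalities in $\btheta$. Give the strict ones a unit margin:
\begin{equation}\label{eq:margin}
\bx_{\scrC}'(\bbeta^l_{\scrC}-\bbeta^k_{\scrC})\ge
\begin{cases}1,&k<l,\\ 0,&k>l,\end{cases}
\qquad
\bx'\bbeta^l+\beta_0^l\
\begin{cases}\ge0,&y=1,\\ \le-1,&y=-1.\end{cases}
\end{equation}
For $o=(l,y)$, let $P(\bx,o)\subseteq\mathbb{R}^p$ be the solution set
of~(\ref{eq:margin}). It is closed and convex, and by construction:
\begin{itemize}
\item[$(a)$] if $\btheta\in P(\bx,o)$, then $\bx$ has outcome $o$ under
$\btheta$;
\item[$(b)$] if $\bx$ has outcome $o$ under $\btheta$, then
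$c\btheta\in P(\bx,o)$ for all large $c$.
\end{itemize}

\subsection{VC-dimension and out-of-sample guarantees}

We begin with the fact that $p$ constraints suffice to determine a shortest
vector. Appendix~\ref{app:A} contains the proof.

\begin{lem}\label{lem:support}
Let $P_1,\dots,P_n\subseteq\mathbb{R}^p$ be closed convex sets with a common
point. The shortest vector of their intersection is also the shortest vector
of $\bigcap_{i\in I}P_i$ for some $I\subseteq\{1,\dots,n\}$ with $|I|\le p$.
\end{lem}

The lemma leads to the following count, proved in Appendix~\ref{app:B}. The
remaining results come from choosing $t$.

\begin{prop}\label{prop:count}
For all $n\ge1$ and $t\in(0,1]$,
\begin{equation}\label{eq:count}
t^p\,\Pi(n)\le\bigl(1+(2L-1)t\bigr)^n.
\end{equation}
\end{prop}

We can now state the main result, which contains Theorem~4.4
of~\cite{brisimi}. It is proved in Appendix~\ref{app:C}.

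\begin{thm}\label{thm:vc}
The VC-dimension of $\scrH$ is at most
\[
\min\left\{V_{ACC},\ \tfrac32L(D+1)\log_2(8L-4)\right\}.
\]
The bound $V_{ACC}$ remains valid if $\scrC$ may vary from rule to rule.
\end{thm}

For the heart disease study of~\cite{brisimi}, where $D=212$ and $L=3$, the
bound drops from $7135$ to $4142$. The order $LD\log L$ is optimal for
$\scrH$ when $D\ge5$, $L\ge2$ and $\scrC=\{1,\dots,D\}$. Indeed, on the
hyperplane $x_D=1$, the rules with zero offsets realize every union of $L$
closed halfspaces of $\mathbb{R}^{D-1}$, and unions of $L$ halfspaces of
$\mathbb{R}^d$ have VC-dimension $\Omega(dL\log L)$ for $d\ge4$~\cite{ckm}.

The out-of-sample guarantee in~\cite[Corollary~4.5]{brisimi} depends on
$\scrH$ only through $V_{ACC}$, so it carries over unchanged. Guarantees can
also be drawn straight from~(\ref{eq:count}), as Appendix~\ref{app:D} shows.
Let $R_N(h)$ be the error rate of a rule $h$ on $N$ independent labeled
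samples from a common distribution, and let $R(h)$ be its error probability
under that distribution.

\begin{cor}\label{cor:out}
Let $\delta\in(0,1)$. Each of the following holds with probability at least
$1-\delta$.
\begin{itemize}
\item[$(i)$] If $2N\ge p$, then every $h\in\scrH$ satisfies
\[
R(h)-R_N(h)\le
\sqrt{\frac8N\left[p\log\frac{2eN(2L-1)}{p}+\log\frac2\delta\right]}.
\]
\item[$(ii)$] If $1\le Q\le D$ and $2N\ge Q+1$, then every linear classifier
$h$ using at most $Q$ features satisfies
\[
R(h)-R_N(h)\le
\sqrt{\frac8N\left[(Q+1)\log\frac{2eN}{Q+1}+Q\log\frac{eD}{Q}
+\log\frac2\delta\right]}.
\]
\end{itemize}
\end{cor}

Requiring the right-hand side in $(ii)$ to be at most $\epsilon$ gives the
per-cluster sample size condition of~\cite[Theorem~4.2]{brisimi}, where the
assumption $2N\ge Q+1$ is tacit.

\section{Conclusions}\label{sec:concl}

The VC-dimension bound for ACC has an elementary explanation. Each sample
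has only $2L$ outcomes, each outcome is a convex constraint, and $L(D+1)$
such constraints determine a shortest parameter vector. Counting outcomes
instead of pairwise comparisons between clusters removes the need for a
composition theorem, and it saves a factor of order $L$ in the bound.

\appendix

\section{Proof of Lemma~\ref{lem:support}}\label{app:A}

\begin{proof}
Let $\btheta$ be the shortest vector of the intersection. By induction, it
suffices to show that if $n>p$, some set can be dropped without changing the
shortest vector. Suppose not. Then for each $i$ there is a point $\btheta_i$
with $\|\btheta_i\|<\|\btheta\|$ that lies in $P_j$ for all $j\ne i$.

The $n>p$ vectors $\btheta_i-\btheta$ are linearly dependent. Separating a
dependence by sign and rescaling gives
\[
\sum_{i\in A}a_i(\btheta_i-\btheta)=\sum_{i\in B}b_i(\btheta_i-\btheta),
\qquad \sum_{i\in A}a_i=1\ge\sum_{i\in B}b_i,
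\]
with positive coefficients and disjoint sets $A,B$, where $B$ may be empty.
Hence one point is a convex combination in two ways:
\[
\bz=\sum_{i\in A}a_i\btheta_i
=\sum_{i\in B}b_i\btheta_i+\Bigl(1-\sum_{i\in B}b_i\Bigr)\btheta.
\]
The first shows that $\|\bz\|<\|\btheta\|$ and that $\bz\in P_j$ for
$j\notin A$. The second shows that $\bz\in P_j$ for $j\notin B$. Thus $\bz$
lies in every $P_j$ and is shorter than $\btheta$, a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:count}}\label{app:B}

\begin{proof}
Fix $\bx_1,\dots,\bx_n$. A {\em guess} gives each sample either one of the
$2L$ outcomes, each of weight $t$, or a blank, of weight $1-t$. The weight
of a guess is the product of these $n$ weights, so all guesses together
weigh $(1+(2L-1)t)^n$. Given a guess, intersect the sets $P(\bx_i,o_i)$ over
its non-blank entries $o_i$. If the intersection is nonempty, the guess
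{\em returns} the labeling of all $n$ samples produced by its shortest
vector.

Consider a labeling produced by some parameter vector, and let
$o_1,\dots,o_n$ be the outcomes under that vector. By $(b)$, the sets
$P_i=P(\bx_i,o_i)$ have a common point. By $(a)$, the shortest vector
$\btheta$ of their intersection produces the same labeling. With $I$ as in
Lemma~\ref{lem:support}, $\btheta$ is the shortest vector of
$\bigcap_{i\in J}P_i$ for every $J\supseteq I$. So the labeling is returned
by every guess whose $i$th entry is $o_i$ for $i\in I$, and is $o_i$ or
blank for $i\notin I$. These guesses weigh
\[
t^{|I|}\bigl(t+(1-t)\bigr)^{n-|I|}=t^{|I|}\ge t^p.
\]
No guess returns two labelings, and~(\ref{eq:count}) follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:vc}}\label{app:C}

\begin{proof}
Suppose that $\Pi(n)=2^n$. With $t=1/(8L-4)$, inequality~(\ref{eq:count})
reads $(8/5)^n\le(8L-4)^p$. Since $(8/5)^3>4$,
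\begin{equation}\label{eq:new}
n\le\tfrac32\,p\log_2(8L-4).
\end{equation}
It remains to compare with $V_{ACC}$.

Let $L\ge2$. Allowing $\scrC$ to vary multiplies the number of labelings by
at most $2^D\le2^{p/2}$, which adds at most $\frac34p$ to~(\ref{eq:new}).
Even then $n\le V_{ACC}$, because
\[
\tfrac32\log_2(8L-4)+\tfrac34\le(L+1)\log(3e)\le V_{ACC}/p.
\]
The first inequality reads $6.12\ldots\le6.29\ldots$ at $L=2$, and
increasing $L$ by one adds less than $\frac32$ to its left side and more
than $2$ to its right side.

For $L=1$, the set $\scrC$ plays no role, and~(\ref{eq:count}) gives
$n\log\frac{2}{1+t}\le p\log\frac1t$. Dividing by $1-t$ and letting
$t\uparrow1$ yields $n\le2p=V_{ACC}$.
\end{proof}

\section{Proof of Corollary~\ref{cor:out}}\label{app:D}

\begin{proof}
We use the Vapnik--Chervonenkis inequality in the form given
in~\cite{bbl}: if a family of classifiers produces at most $S$ labelings on
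any $2N$ samples, then with probability at least $1-\delta$ all its members
satisfy
\[
R(h)-R_N(h)\le\sqrt{\tfrac8N\left[\log S+\log\tfrac2\delta\right]}.
\]
Taking $n=2N$ and $t=p/(2N(2L-1))$ in~(\ref{eq:count}), and using
$(1+p/n)^n\le e^p$, we obtain $\Pi(2N)\le(2eN(2L-1)/p)^p$. This proves
$(i)$. For $(ii)$, apply this estimate with $L=1$ and $p=Q+1$ to each of the
$\binom DQ\le(eD/Q)^Q$ sets of $Q$ features, and add the counts.
\end{proof}

\begin{thebibliography}{99}

\bibitem{brisimi}
T.~S. Brisimi, T.~Xu, T.~Wang, W.~Dai, W.~G. Adams, and I.~Ch. Paschalidis,
``Predicting chronic disease hospitalizations from electronic health
records: An interpretable classification approach,'' {\em Proceedings of the
IEEE}, vol.~106, 2018. Numbering follows arXiv:1801.01204.

\bibitem{sontag}
E.~D. Sontag, ``VC dimension of neural networks,'' in {\em Neural Networks
and Machine Learning}. Springer, 1998.

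\bibitem{blumer}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability
and the Vapnik--Chervonenkis dimension,'' {\em Journal of the ACM}, vol.~36,
1989.

\bibitem{vw}
A.~van~der Vaart and J.~A. Wellner, ``A note on bounds for VC dimensions,''
in {\em High Dimensional Probability V}, IMS Collections, vol.~5, 2009,
pp.~103--107.

\bibitem{gj}
P.~W. Goldberg and M.~R. Jerrum, ``Bounding the Vapnik--Chervonenkis
dimension of concept classes parameterized by real numbers,'' {\em Machine
Learning}, vol.~18, 1995.

\bibitem{anthony}
M.~Anthony, ``Counting and covering in nearest-neighbour representations of
Boolean functions,'' arXiv:2609.23094, 2026.

\bibitem{goujon}
A.~Goujon, A.~Etemadi, and M.~Unser, ``On the number of regions of piecewise
linear neural networks,'' arXiv:2206.08615, 2022.

\bibitem{fw}
S.~Floyd and M.~Warmuth, ``Sample compression, learnability, and the
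Vapnik--Chervonenkis dimension,'' {\em Machine Learning}, vol.~21, 1995.

\bibitem{ds}
A.~Daniely and S.~Shalev-Shwartz, ``Optimal learners for multiclass
problems,'' in {\em Conference on Learning Theory}, 2014. arXiv:1405.2420.

\bibitem{cc}
G.~Calafiore and M.~C. Campi, ``Uncertain convex programs: Randomized
solutions and confidence levels,'' {\em Mathematical Programming}, vol.~102,
2005.

\bibitem{cs}
K.~L. Clarkson and P.~W. Shor, ``Applications of random sampling in
computational geometry, II,'' {\em Discrete \& Computational Geometry},
vol.~4, 1989.

\bibitem{ckm}
M.~Csik\'os, A.~Kupavskii, and N.~H. Mustafa, ``Optimal bounds on the
VC-dimension,'' arXiv:1807.07924, 2018.

\bibitem{bbl}
O.~Bousquet, S.~Boucheron, and G.~Lugosi, ``Introduction to statistical
learning theory,'' in {\em Advanced Lectures on Machine Learning}. Springer,
2004.

\end{thebibliography}
\end{document}
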